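# Discretization Drift as a Mean Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosca, Wu, Dherin and Barrett (2021) found differential equations that reproduce one round of simultaneous or alternating Euler updates in a two-player game up to an error of $\mathcal O(h^3)$. We give a single short proof of both results, for arbitrary learning rates and any number of inner updates. Each coefficient in their equations is the mean delay with which a player reads a block of parameters. The theorems then follow from one linearization and the fact that a function and its mean have the same integral. Neither the updates nor the modified flow are expanded to second order.

## 1. Introduction

Two players who take finite gradient steps do not follow the gradient flow of their game, and the discrepancy depends on the order in which they move. Rosca et al. (2021) call this discrepancy *discretization drift* (DD). Their main result, Theorems 3.1 and 3.2 of that paper, identifies its leading term for simultaneous and for alternating updates.

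Their proof computes two second-order expansions, one for the algorithm and one for a flow with unknown corrections, and solves for the corrections. For alternating updates, the first expansion needs an induction over the inner steps, followed by a re-expansion of the second player's steps around the starting point. We avoid both expansions by comparing the *points at which the algorithm and the flow evaluate the update functions*. These points are needed only to first order, where every parameter moves in a straight line.

**Contributions**: The theorems are due to Rosca et al. Our contribution is the proof, which is outlined in Section 3.3 and given in full in Appendix A. The proof:

- Treats both players and both update schemes in one argument.
- Obtains each coefficient as the mean of a linear or sawtooth function.
- Needs only Lipschitz first derivatives, and gives an error constant independent of the numbers of inner updates.

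## 2. Background

**Backward error analysis:** A numerical method can be studied through a perturbed differential equation whose solutions stay closer to the iterates than those of the original equation (Hairer et al., 2006). For gradient descent on a loss $L$ with learning rate $h$, the first perturbation replaces $L$ by $L+\frac h4\|\nabla L\|^2$ (Barrett and Dherin, 2021).

**Sampling as delay:** A signal that is sampled periodically and held between samples is a delayed copy of itself. The delay is a sawtooth whose mean is half the sampling period. This description is standard in sampled-data control (see Fridman et al., 2004). We apply it to Euler steps, which hold the update function fixed for the length of a step.

## 3. Discretization drift

The players have parameters $\phi\in\mathbb R^p$ and $\theta\in\mathbb R^q$, written as row vectors, and update functions $f(\phi,\theta)\in\mathbb R^p$ and $g(\phi,\theta)\in\mathbb R^q$. We set $\nabla_\theta f=(\partial_{\theta_i}f_j)_{ij}$, so that $g\nabla_\theta f$ is the derivative of $f$ in the direction $(0,g)$, and similarly for the other derivatives. The learning rates are $\alpha h$ and $\lambda h$, with $\alpha,\lambda>0$ fixed.

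Rosca et al. leave smoothness implicit. We assume that $f$ and $g$ have locally Lipschitz first derivatives, which holds for example if they are $C^2$. Appendix C shows that Hölder continuous derivatives would not suffice.

Given a modified system, let $(\tilde\phi,\tilde\theta)$ be its solution starting from $(\phi_{t-1},\theta_{t-1})$ at time zero. The system has *local error* $\mathcal O(h^3)$ if, as $h\to0$,

$$
\|\phi_t-\tilde\phi(\alpha h)\|+\|\theta_t-\tilde\theta(\lambda h)\|=\mathcal O(h^3).
$$

This is the criterion of Rosca et al. (2021, Appendix A). Each player is compared with the flow at the time given by its own learning rate.

### 3.1. DD under simultaneous updates

In a simultaneous round, both players step from the same point:

$$
\phi_t=\phi_{t-1}+\alpha h\,f(\phi_{t-1},\theta_{t-1}),\qquad
\theta_t=\theta_{t-1}+\lambda h\,g(\phi_{t-1},\theta_{t-1}).
\tag{1}
$$

**Theorem 3.1** (Rosca et al., 2021). *For the updates (1), the following system has local error $\mathcal O(h^3)$:*

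$$
\begin{aligned}
\dot\phi&=f-\frac{\alpha h}{2}\left(f\nabla_\phi f+g\nabla_\theta f\right),\\
\dot\theta&=g-\frac{\lambda h}{2}\left(f\nabla_\phi g+g\nabla_\theta g\right).
\end{aligned}
$$

### 3.2. DD under alternating updates

In an alternating round, the first player takes $m$ steps and the second then takes $k$ steps. Starting from $\phi^{(0)}=\phi_{t-1}$ and $\theta^{(0)}=\theta_{t-1}$, let

$$
\begin{aligned}
\phi^{(i)}&=\phi^{(i-1)}+\frac{\alpha h}{m}f(\phi^{(i-1)},\theta^{(0)}),&& i=1,\dots,m,\\
\theta^{(j)}&=\theta^{(j-1)}+\frac{\lambda h}{k}g(\phi^{(m)},\theta^{(j-1)}),&& j=1,\dots,k,
\end{aligned}
\tag{2}
$$

and set $\phi_t=\phi^{(m)}$ and $\theta_t=\theta^{(k)}$.

**Theorem 3.2** (Rosca et al., 2021). *For the updates (2), the following system has local error $\mathcal O(h^3)$:*

$$
\begin{aligned}
\dot\phi&=f-\frac{\alpha h}{2}\left(\frac1m f\nabla_\phi f+g\nabla_\theta f\right),\\
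\dot\theta&=g-\frac{\lambda h}{2}\left(\Big(1-\frac{2\alpha}{\lambda}\Big)f\nabla_\phi g+\frac1k g\nabla_\theta g\right).
\end{aligned}
$$

*Remark*: The error bounds we prove are uniform in $m$ and $k$, and over starting points in any compact set.

### 3.3. Idea of the proof

At time $s$, the flow reads parameters that have moved for time $s$. The algorithm reads parameters that have moved for a different time, and we call the difference a delay. To first order, delays $d_\phi$ and $d_\theta$ change an update function $u\in\{f,g\}$ into

$$
u-d_\phi\,f\nabla_\phi u-d_\theta\,g\nabla_\theta u.
$$

A player's displacement is the integral of its update function, so only the mean delays matter.

Consider the second player in (2), whose time runs from $0$ to $\lambda h$. It refreshes its own parameters every $\lambda h/k$, so their mean delay is $\lambda h/(2k)$. Its opponent has already moved for time $\alpha h$, so the delay there is $s-\alpha h$, with mean $\lambda h/2-\alpha h$. These are the two coefficients in the last equation of Theorem 3.2.

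## 4. Common-payoff and zero-sum games

Suppose that the players perform gradient descent on $\varepsilon E$ and $E$ respectively, where $E$ has locally Lipschitz second derivatives. The game is common-payoff for $\varepsilon=1$ and zero-sum for $\varepsilon=-1$. The next statement collects Corollaries 5.1, 6.1 and 6.2 of Rosca et al. (2021).

**Corollary 4.1.** *The system $\dot\phi=-\nabla_\phi\tilde L_1$, $\dot\theta=-\nabla_\theta\tilde L_2$ has local error $\mathcal O(h^3)$, where*

$$
\begin{aligned}
\tilde L_1&=\varepsilon E+\frac{\alpha h}{4}\Big(\frac1m\|\nabla_\phi E\|^2+\varepsilon\|\nabla_\theta E\|^2\Big),\\
\tilde L_2&=E+\frac{\lambda h}{4}\Big(\varepsilon c\,\|\nabla_\phi E\|^2+\frac1k\|\nabla_\theta E\|^2\Big).
\end{aligned}
$$

*Here $c=m=k=1$ for simultaneous updates, and $c=1-2\alpha/\lambda$ for alternating updates.*

*Remark*: The sign change at $\alpha/\lambda=1/2$ has a direct meaning. Above this ratio, the second player reads an opponent who is on average ahead of it in time.

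## 5. Related work

**Backward error analysis:** The theorems are restated in Rosca (2023), and the method of expanding and matching is used again by Rosca and Deisenroth (2023). The latter observe that only the value of a correction at the starting point matters, a fact we use in (A.5). Lu (2022) gives a recursion for modified equations, which covers Theorem 3.1 for zero-sum games with equal learning rates. Feng et al. (2025) treat both schemes with momentum, for zero-sum games with a common learning rate and one update per player.

Two known tools can shorten the original proof. Smith et al. (2021) write the second-order term of a composition of Euler steps as a sum over pairs of steps. Applied to the fields $(f,0)$ and $(0,g)$, their formula gives the shortest earlier route that we know. Alternatively, one can regard (2) as a splitting method and use the Baker–Campbell–Hausdorff (BCH) formula (Hairer et al., 2006, Chapter III). Both routes still compute the second-order term of a whole round, as Table 1 records.

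| Route | Discrete side | Continuous side | Source of the coefficients |
|---|---|---|---|
| Rosca et al. | Induction and re-expansion | Second-order expansion | Matching |
| Sum over pairs | Second-order expansion and count of pairs | Second-order expansion | Matching |
| Splitting | Modified field of each Euler step | BCH formula | Lie bracket, then conversion to the times $\alpha h$, $\lambda h$ |
| This paper | First-order positions | First-order positions | Mean delays |

*Table 1. What each route to Theorem 3.2 computes.*

**Delays and memory:** The sawtooth description comes from control theory, as noted in Section 2. The closest argument we know in optimization is that of Cattaneo and Shigida (2025). They express past iterates through the current one and linearize the update, which yields a discrete algorithm without memory. We use the same kind of linearization to compare the algorithm directly with the modified flow. Viewing an integrator as a quadrature rule is also classical: for $\alpha=\lambda=1$, our mean delays are $h$ times the defects in the second-order conditions for partitioned Runge–Kutta methods (Hairer et al., 2006, Chapters II–III). We have not seen these ideas combined into a proof of the two-player theorems. Our proof relies on none of the cited results.

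## 6. Discussion

To leading order, an update schedule affects the drift through four numbers: the mean delay with which each player reads each block of parameters. The same proof covers any interleaving of the players' steps (Remark A.2). As in the original theorems, the estimate concerns one round with small learning rates. When $\alpha\ne\lambda$, the players are compared with the flow at different times, so the estimate does not by itself control many rounds along a single trajectory.

# Supplementary material

## A. Proof of Theorems 3.1 and 3.2

**Notation**: Put $a=\alpha h$, $b=\lambda h$ and $z_0=(\phi_{t-1},\theta_{t-1})$. Let $\tilde z=(\tilde\phi,\tilde\theta)$ be the modified solution starting at $z_0$. Fix either scheme and either player, and let $(x,u,\tau)$ stand for $(\phi,f,a)$ or $(\theta,g,b)$ accordingly.

**Step 1: Read off the delays.** Lay the player's Euler steps end to end on $[0,\tau)$, giving each an interval as long as its step size. Let $y(s)$ be the point at which the step covering $s$ evaluates $u$. Then

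$$
x_t-x_{t-1}=\int_0^\tau u(y(s))\,ds.
\tag{A.1}
$$

Let $\sigma_\phi(s)$ be the sum of the step sizes that lead from $\phi_{t-1}$ to the $\phi$-component of $y(s)$. Define the delay $d_\phi(s)=s-\sigma_\phi(s)$, and let $\bar d_\phi$ be its mean over $[0,\tau)$. Define $\sigma_\theta$, $d_\theta$ and $\bar d_\theta$ in the same way. The updates (1) and (2) give:

| Scheme and player | $d_\phi(s)$ | $d_\theta(s)$ | $\bar d_\phi$ | $\bar d_\theta$ |
|---|---|---|---|---|
| Simultaneous, either | $s$ | $s$ | $\tau/2$ | $\tau/2$ |
| Alternating, first | $s \bmod (a/m)$ | $s$ | $a/(2m)$ | $a/2$ |
| Alternating, second | $s-a$ | $s \bmod (b/k)$ | $b/2-a$ | $b/(2k)$ |

Each of the four equations in the theorems therefore reads

$$
\dot x=u-\bar d_\phi\,f\nabla_\phi u-\bar d_\theta\,g\nabla_\theta u.
\tag{A.2}
$$

**Step 2: Compare positions.** The times $s,\sigma_\phi,\sigma_\theta$ lie in $[0,a+b]$, so they and the delays are $\mathcal O(h)$. On the closed unit ball around $z_0$, the functions $f,g$ and their first derivatives are bounded and Lipschitz, and hence so are the products in (A.2). On this ball the modified field is thus Lipschitz and equals $(f,g)+\mathcal O(h)$.

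While in the ball, the Euler steps and the flow move at bounded speed, for a total time of at most $a+b$. For small $h$, neither can reach the boundary, so the flow exists for this time and both stay within $\mathcal O(h)$ of $z_0$. Consequently, along the flow and during their own Euler steps, $\phi$ moves with velocity $f(z_0)+\mathcal O(h)$ and $\theta$ with velocity $g(z_0)+\mathcal O(h)$.

The components of $\tilde z(s)$ have moved for time $s$, and those of $y(s)$ for times $\sigma_\phi(s)$ and $\sigma_\theta(s)$. Hence, uniformly in $s\in[0,\tau)$,

$$
y(s)=\tilde z(s)-\big(d_\phi(s)f(z_0),\ d_\theta(s)g(z_0)\big)+\mathcal O(h^2).
\tag{A.3}
$$

**Step 3: Linearize and integrate.** Let $P$ and $Q$ be the values of $f\nabla_\phi u$ and $g\nabla_\theta u$ at $z_0$. On the segment from $\tilde z(s)$ to $y(s)$ we have $\nabla u=\nabla u(z_0)+\mathcal O(h)$, so (A.3) gives

$$
u(y(s))=u(\tilde z(s))-d_\phi(s)P-d_\theta(s)Q+\mathcal O(h^2).
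\tag{A.4}
$$

Along the flow, the products in (A.2) equal $P+\mathcal O(h)$ and $Q+\mathcal O(h)$, so

$$
\dot{\tilde x}(s)=u(\tilde z(s))-\bar d_\phi P-\bar d_\theta Q+\mathcal O(h^2).
\tag{A.5}
$$

Integrate (A.4) and (A.5) over $[0,\tau)$. A delay and its mean have the same integral, so the right-hand sides agree up to $\mathcal O(h^3)$. The left-hand sides give $x_t-x_{t-1}$, by (A.1), and $\tilde x(\tau)-x_{t-1}$. Thus $x_t-\tilde x(\tau)=\mathcal O(h^3)$, which proves both theorems. All constants depend only on $\alpha$, $\lambda$ and the bounds on the ball. $\square$

**Remark A.1.** The first-order corrections are unique. Add $hw$ to the modified field, where $w=(w_\phi,w_\theta)$ is locally Lipschitz and independent of $h$. Step 2 is unchanged, and Step 3 gives $\tilde x(\tau)-x_t=\tau h\,w_x(z_0)+\mathcal O(h^3)$. A local error of $\mathcal O(h^3)$ at every starting point forces $w=0$.

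**Remark A.2.** Steps 2 and 3 do not use the entries of the table. Consider any finite interleaving of Euler steps whose positive sizes add up to $a$ for the first player and $b$ for the second. The system (A.2), with the mean delays of that schedule, has local error $\mathcal O(h^3)$.

## B. Proof of Corollary 4.1

Write $u=-\varepsilon_x\nabla_xE$, where $\varepsilon_\phi=\varepsilon$ and $\varepsilon_\theta=1$. Symmetry of the Hessian of $E$ gives

$$
f\nabla_\phi u=\frac{\varepsilon\varepsilon_x}{2}\nabla_x\|\nabla_\phi E\|^2,\qquad
g\nabla_\theta u=\frac{\varepsilon_x}{2}\nabla_x\|\nabla_\theta E\|^2.
$$

Equation (A.2) becomes

$$
\dot x=-\varepsilon_x\nabla_x\Big(E+\frac{\varepsilon\bar d_\phi}{2}\|\nabla_\phi E\|^2+\frac{\bar d_\theta}{2}\|\nabla_\theta E\|^2\Big).
$$

Inserting the mean delays from Step 1 gives $\tilde L_1$ and $\tilde L_2$. $\square$

## C. The smoothness assumption: an example

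Take scalar players starting at the origin, with $f=|\theta|^{1+\gamma}$ and $g=1$, where $0<\gamma\le1$. Both schemes give $\phi_t=0$. Both modified systems give $\tilde\theta(s)=s$ and

$$
\tilde\phi(a)=\int_0^a\Big(s^{1+\gamma}-\frac a2(1+\gamma)s^\gamma\Big)\,ds=-\frac{\gamma}{2(2+\gamma)}\,a^{2+\gamma}.
$$

For $\gamma<1$, the first derivatives are Hölder continuous with exponent $\gamma$, yet the error is not $\mathcal O(h^3)$. For $\gamma=1$, the game is polynomial and the error is exactly $a^3/6$, so the order in the theorems cannot be improved.
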